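# Control with Three Frequencies: Planning Is PSPACE-Complete and Choosing Profitable Frequencies Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

Many control systems update different action variables at different frequencies. They can be modeled as factored-action MDPs in which the $k$-th variable is held for $c_k$ steps, and existing solution methods keep one value function for each of the $L=\mathrm{LCM}(c_1,\dots,c_m)$ phases. In this paper, we show that the interleaving of just three such clocks can carry out general computation. We construct one fixed, finite, deterministic MDP in which planning is PSPACE-complete, although the only input is three persistences written in binary. This holds for constant additive error in the return at discount $1-1/(2L^2)$, and exact planning is PSPACE-hard at every fixed discount. We then consider choosing the frequencies when each decision has a price. Given a finite deterministic MDP with three binary action variables, it is undecidable whether any persistence vector has positive net value, for both discounted and average reward. Finally, under the Strong Exponential Time Hypothesis, no planner for an arbitrary number of clocks runs in time $L^{1-\varepsilon}$ times a fixed polynomial in the input length.

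## 1 Introduction

Reinforcement learning (RL) usually assumes that all action variables are decided together at every step. Real systems often violate this assumption: the joints of a robot, or the signals of a road network, may each run on their own clock. Lee, Lee and Kim [13] formalized this setting through *multiple action persistences* in a factored-action MDP (FA-MDP). They proved that some optimal policy is periodic with period $L$, the least common multiple of the persistences. Their planner, AP-PI, takes time linear in $L$ per sweep, and their actor-critic method, AP-AC, uses networks with $L$ heads.

Two basic questions remain. The first is whether the factor $L$ is needed. A few clocks are described by $O(\log L)$ bits and their schedule is perfectly regular, so one may hope for planners and policies whose cost is polynomial in $\log L$. The second is how the frequencies should be chosen. This has been studied for a single persistence [16], whereas [13] takes the persistence vector as given.

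In this paper, we answer both questions in the worst case by studying the order in which three clocks tick. We first show that three integers can encode an exponentially long, programmable tape, which a fixed finite automaton reads off from the order of the ticks (Theorem 1). We then show that the same clocks can replay the tape while moving a pointer across it. This lets a finite automaton verify arbitrary computations (Theorem 2). The consequences for control are as follows.

- **Planning.** In one fixed deterministic FA-MDP with three persistences given in binary, choosing the first action is PSPACE-complete, even when the wrong choice loses at least $1/2$ in return at discount $1-1/(2L^2)$ (Theorem 3).
- **Policy size.** Unless $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$, deterministic periodic policies that lose less than $1/2$ in that problem do not always have circuits of size polynomial in $\log L$ (Corollary 1).
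- **Frequency selection.** If every decision costs one unit of reward, it is undecidable whether a given deterministic FA-MDP with three action variables has a persistence vector of positive net value (Theorem 4).

A separate and simpler argument shows that, under the Strong Exponential Time Hypothesis, the exponent of $L$ cannot be reduced uniformly in the number of clocks (Theorem 5).

## 2 Preliminaries

An FA-MDP has a finite state set $\mathcal S$, an initial state $s_0$, a finite set $\mathcal A=\mathcal A_1\times\dots\times\mathcal A_m$ of actions $a=(a^1,\dots,a^m)$, transition probabilities $P(s'|s,a)$, and rewards $R(s,a)$. It is *deterministic* if all transition probabilities are $0$ or $1$. The discount $\gamma\in(0,1)$ is specified separately. MDPs are given by explicit tables, and numbers are written in binary.

**Definition 1.** ($c$-persistent policy [13]) *Let $c=(c_1,\dots,c_m)\in\mathbb N^m$. A policy, possibly randomized and history-dependent, is $c$-persistent if $a^k_t=a^k_{t-1}$ whenever $c_k$ does not divide $t$.*

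Let $V_c^*(s_0)$ be the largest expected return $\mathbb E[\sum_{t\ge0}\gamma^tR(s_t,a_t)]$ of a $c$-persistent policy, and let $Q_c^*(s_0,a)$ be the largest one with first action $a$. Let $\rho_c^*$ be the optimal long-run average reward, defined with $\liminf$. For the discounted objective, some optimal policy is deterministic and has the form $\pi(t\bmod L,a_{t-1},s_t)$, where $L=\mathrm{LCM}(c_1,\dots,c_m)$ [13]. We call policies of this form *periodic*.

**Definition 2.** (tick pattern) *Clock $k$ ticks at the positive multiples of $c_k$. Let $J_t$ be the set of clocks that tick at time $t$. The tick pattern $w(c)$ is the infinite word that lists the nonempty sets $J_t$ in order of time.*

The pattern depends only on the ratios of the $c_k$, so we also use it for positive rational $c$. For three clocks, its alphabet $\Sigma$ consists of the seven nonempty subsets of $\{1,2,3\}$. A deterministic finite automaton *accepts $c$* if it accepts some prefix of $w(c)$. The discounted number of decisions after time $0$ is

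$$D_\gamma(c)=\sum_{t\ge1}\gamma^t|J_t|=\sum_{k=1}^m\frac{\gamma^{c_k}}{1-\gamma^{c_k}}.\tag{1}$$

**Remark.** The environment does not observe the clocks. It sees only the actions, and the agent can hide a tick by leaving a variable unchanged. Our MDPs make this unattractive by rewarding changes.

The proofs are given in the Appendix.

## 3 Computation with Three Clocks

Consider $c=(2,3,4)$. Its tick pattern repeats the block

$$\{1\},\{2\},\{1,3\},\{1,2\},\{1,3\},\{2\},\{1\},\{1,2,3\}.$$

In the successive periods of clock 2, clock 1 ticks $1,2,1,2,\dots$ times. In general, these counts have a nested structure, with one level for each term of the continued fraction of $c_2/c_1$. We use these levels to store a program, and we use the third clock to run it on one input after another.

### 3.1 Writing a tape into three frequencies

Let $G=A_5$ be the group of even permutations of five points. It is simple and nonabelian, every element satisfies $g^{30}=1$, and it is generated by $x=(1\,2)(3\,4)$ and $y=(1\,3\,5)$. Define the *register*

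$$g_c(t)=h_0h_1\cdots h_{\lfloor t/c_2\rfloor-1},\qquad h_j=\begin{cases}x&\text{if clock 1 ticks an even number of times in }(jc_2,(j+1)c_2],\\ y&\text{otherwise.}\end{cases}\tag{2}$$

An automaton reading $w(c)$ can maintain the register by storing one group element and one parity bit. It processes simultaneous ticks in the order $1,2,3$.

A *program* $\Phi$ on $n$ bits is a finite product of factors $g$ and $g^{z_i}$, where $g\in G$. It is evaluated at an integer $z=\sum_{i<n}z_i2^i$ with $z_i\in\{0,1\}$. By Barrington's theorem [3], every $G$-valued function with circuits of logarithmic depth has a program of polynomial length.

**Theorem 1.** *Let $\Phi$ be a program on $n$ bits, and let $K=30\cdot2^n$. In time polynomial in $n$ and the length of $\Phi$, one can compute an integer $\theta\ge K$ and a nonempty open interval $I\subset(0,1)$ with rational endpoints that have the following property. If*

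$$\frac{c_2}{c_1}\in I+\{0,2,4,\dots\}\qquad\text{and}\qquad\theta\le\frac{c_3}{c_2}\le\theta+\frac1{2K},\tag{3}$$

*then $g_c\big((30z+1)c_3\big)=\Phi(z)$ for all $0\le z<2^n$.*

Thus, by looking at its register at every thirtieth tick of clock 3, a fixed automaton reads the tape $\Phi(0),\dots,\Phi(2^n-1)$. If $u/v$ is the midpoint of $I$, then $c=(v,u,\theta u)$ satisfies Eq. (3) and has polynomially many bits.

### 3.2 Verifying a tape with the same clocks

Theorem 1 lets the clocks supply any finite tape. To verify a computation written on that tape, an automaton must also compare cells that are far apart. The same clocks make this possible. Whenever clocks 1 and 2 coincide, their joint pattern restarts. If clock 3 has drifted only slightly, the same tape is read again. Meanwhile, the drift changes which tick of clock 3 coincides with a tick of clock 1. This coincidence is a pointer that advances by a fixed distance on each pass. The automaton can itself check that the clocks behave in this way.

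**Theorem 2.** *It is undecidable whether a given deterministic finite automaton over $\Sigma$ accepts some $c\in\mathbb N^3$.*

## 4 The Complexity of Action-Persistent Control

### 4.1 Planning with given frequencies

Write $\gamma_c=1-1/(2L^2)$.

**Theorem 3.** *There is a fixed deterministic FA-MDP $\mathcal M^\star$ with three action variables, 16 joint actions, rewards in $\{0,1,2,3\}$, and two distinguished actions $a_{\rm yes},a_{\rm no}$, for which the following hold. In both parts, the only input is $c\in\mathbb N^3$.*

*(a) At discount $\gamma_c$, it is PSPACE-complete to decide which of $a_{\rm yes},a_{\rm no}$ is optimal at $s_0$, under the promise that one is optimal and the other has a $Q_c^*$-value smaller by at least $1/2$.*

*(b) At every fixed discount $\gamma\in(0,1)$, it is PSPACE-hard to decide whether $a_{\rm yes}$ is optimal at $s_0$.*

*Moreover, for arbitrary FA-MDPs and discounts given by rational data, $Q_c^*$ can be approximated within $\varepsilon$ in space polynomial in the input length and $\log(1/\varepsilon)$.*

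Since the MDP is fixed, all of the difficulty comes from the frequencies. Even when planning is expensive, one might hope to replace the $L$ heads of a policy network by a small network that takes the phase as an input. The next result rules this out in the worst case.

**Corollary 1.** *Suppose that, for every $c\in\mathbb N^3$, some Boolean circuit of size polynomial in $\log L$ computes a deterministic periodic policy for $\mathcal M^\star$ whose return at discount $\gamma_c$ exceeds $V_c^*(s_0)-1/2$. Then $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$.*

### 4.2 Choosing the frequencies

If decisions are free, then $c=(1,\dots,1)$ is always best. Frequency selection becomes a problem when decisions consume computation or bandwidth. We charge one unit for each tick and define the *net values*

$$\mathrm{Net}_\gamma(c)=V_c^*(s_0)-D_\gamma(c),\qquad \mathrm{Net}_{\rm avg}(c)=\rho_c^*-\sum_k\frac1{c_k}.\tag{4}$$

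**Theorem 4.** *Let $\mathrm{Net}$ be $\mathrm{Net}_{\rm avg}$, or $\mathrm{Net}_\gamma$ for any fixed $\gamma\in(0,1)$. Consider deterministic FA-MDPs with three binary action variables and rewards in $\{0,\dots,4\}$.*

*(a) It is undecidable whether some $c\in\mathbb N^3$ has $\mathrm{Net}(c)>0$.*

*(b) No algorithm that always halts returns such a $c$ whenever one exists.*

*(c) No computable function of $|\mathcal S|$ bounds the smallest value of $\max_kc_k$ among such $c$.*

**Remark.** By part (b), no algorithm can guarantee a positive fraction of the best net value. The theorem does not exclude additive approximation of the net value.

### 4.3 The exponent of $L$

The Strong Exponential Time Hypothesis (SETH) [11] states that for every $\varepsilon>0$ there is a $k$ such that $k$-SAT on $n$ variables cannot be solved in time $O(2^{(1-\varepsilon)n})$.

**Theorem 5.** *Assume SETH. For all $\varepsilon\in(0,1)$ and $C\ge1$, there is an $m$ such that no algorithm distinguishes $(1-\gamma)V_c^*(s_0)=0$ from $(1-\gamma)V_c^*(s_0)\ge1/2$ in time $O(L^{1-\varepsilon}\ell^C)$. Here the input has length $\ell$ and consists of $c$, $\gamma$, and a deterministic FA-MDP with $m$ binary action variables and rewards in $\{0,1\}$.*

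## 5 Related Works

**Action Persistence in RL.** Metelli et al. [16] analyze a single persistence and give a heuristic for selecting it. Penalties on frequent decisions are used, for example, in [12]. The model with several persistences is due to Lee, Lee and Kim [13]. We are not aware of a published complexity lower bound for that model.

**Complexity of Planning.** Ordinary discounted MDPs are solvable in polynomial time [18]. Balaji et al. [2] prove that exact finite-horizon planning is EXPTIME-complete when the horizon is written in binary. Their reduction stores the instance in a stochastic MDP, whereas the MDP of Theorem 3 is fixed and deterministic. Encodings by residues modulo many primes go back to Stockmeyer and Meyer [19], and they yield lower bounds on the periods of optimal strategies [7]. Theorem 5 adapts this classical idea. Theorems 1–4 need a different mechanism because only three clocks are available.

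**Group Programs and Continued Fractions.** We use Barrington's programs [3], together with the idea that an exponentially long product in a nonsolvable group captures PSPACE [6, 9]. The closest precedent for Theorem 3 is Lohrey's theorem [14] that a fixed regular language can have a PSPACE-complete membership problem for the letter-by-letter pairing of two grammar-compressed words. There the input may contain arbitrary grammars, while ours is three periodic clocks. Nguyen and Pak [17] use continued fractions to hide hard instances in a bounded number of integers, and Hieronymi, Nguyen and Pak [10] obtain hardness results from Ostrowski numeration. Our new steps are the realization of arbitrary group programs along an arithmetic progression of ticks, and the self-checking pointer of Theorem 2.

**Automata on Sturmian Words.** Two clocks with an irrational ratio produce a Sturmian word [15]. It is decidable whether a given automaton accepts some Sturmian word [4, 5]. Theorem 2 shows that the analogous question for three clocks, with simultaneous ticks visible, is undecidable.

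## 6 Discussion and Conclusion

We showed that three control frequencies suffice for general computation. For a fixed deterministic system, planning to constant additive accuracy at a long effective horizon is PSPACE-complete. When decisions are priced, the existence of profitable frequencies is undecidable.

These are worst-case results, and the three-clock constructions use large, precisely tuned persistences. The gap in Theorem 3 is constant in units of reward, which is small relative to $1/(1-\gamma)$. Theorem 5 has a constant normalized gap, but its MDP is part of the input. General guarantees for fast planning or optimal frequency selection therefore need a restriction, such as a limited family of frequency ratios. Identifying the broadest tractable families is a natural next step.

## Broader Impact

This work is theoretical. It identifies guarantees that tools for designing and verifying multi-rate controllers cannot offer in full generality. It does not suggest that the small persistences common in practice are hard to handle.

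## Appendix A  Proof of Theorem 1

We begin with two known tools. The first is Barrington's construction [3], whose explicit form we need later.

Some 5-cycle is the commutator of two 5-cycles [3], and all 5-cycles are conjugate in $S_5$. So for each 5-cycle $\sigma$ we can fix 5-cycles $\lambda,\mu$ with $\lambda\mu\lambda^{-1}\mu^{-1}=\sigma^{-1}$. Let $f$ be a complete binary tree of NAND gates of depth $d$, and write $f$ also for its Boolean value. Define a sequence $\mathrm{Seq}(f,\sigma)$ of $8^d$ group elements as follows. For a leaf, it is the single element $\sigma^f$. For $f=\mathrm{NAND}(f_0,f_1)$, it consists of the following eight blocks of length $8^{d-1}$, where $\mathbf 1$ is a block of identities:

$$(\sigma,1,\dots,1),\ \mathrm{Seq}(f_0,\lambda),\ \mathrm{Seq}(f_1,\mu),\ \mathrm{Seq}(f_0,\lambda^{-1}),\ \mathrm{Seq}(f_1,\mu^{-1}),\ \mathbf 1,\ \mathbf 1,\ \mathbf 1.\tag{5}$$

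**Lemma 1.** (Barrington) *The product of $\mathrm{Seq}(f,\sigma)$ is $\sigma^f$. Every function $\Psi:\{0,1\}^n\to G$ has a program. Given a fan-in-two circuit of depth $d$ for $\Psi$, a program can be computed in time polynomial in the circuit size and $2^d$.*

*Proof.* By induction, the product of Eq. (5) is $\sigma\cdot(\sigma^{-1})^{f_0\wedge f_1}=\sigma^f$. For each $g\in G$, unfold the test $f_g(z)=\mathbb 1[\Psi(z)=g]$ into a complete NAND tree of depth $O(d+1)$ whose leaves are literals or constants. Since $\sigma^{1-z_i}=\sigma(\sigma^{-1})^{z_i}$, this gives a program for $\sigma^{f_g(z)}$ for every 5-cycle $\sigma$. The 5-cycles generate $G$, so we obtain programs for $g^{f_g(z)}$. Their product over all $g$ is $\Psi(z)$. ∎

The second tool is the Ostrowski factorization of prefixes of Sturmian words [1, Chapter 9]. Given positive integers $e_1,\dots,e_{r+1}$, define binary words and their lengths by

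$$B_{-1}=1,\quad B_0=0,\quad B_j=B_{j-1}^{e_j}B_{j-2},\qquad q_j=|B_j|.$$

For real $\alpha$, put $b_j=\lfloor(j+1)\alpha\rfloor-\lfloor j\alpha\rfloor$. We use the following classical fact [15, Section 2.2]: if $\alpha$ is irrational and its continued fraction begins with $[0;e_1+1,e_2,\dots,e_{r+1}]$, then $B_{r+1}$ is a prefix of $b_1b_2\cdots$. These $\alpha$ are exactly the irrationals in the open interval $I$ with endpoints

$$[0;e_1+1,e_2,\dots,e_{r+1}]\quad\text{and}\quad[0;e_1+1,e_2,\dots,e_{r+1}+1].$$

The fact extends to rational $\alpha\in I$, because each $b_j$ is constant on a right neighborhood of $\alpha$.

**Lemma 2.** *Let $\alpha\in I$, and let $0\le d_j<e_{j+1}$ for $0\le j\le r$. The prefix of $b_1b_2\cdots$ of length $\sum_jd_jq_j$ is $B_r^{d_r}\cdots B_0^{d_0}$.*

*Proof.* If $B_{j-1}^{d_{j-1}}\cdots B_0^{d_0}$ is a prefix of $B_j$, then $B_j^{d_j}\cdots B_0^{d_0}$ is a prefix of $B_j^{d_j+1}$, and hence of $B_{j+1}$. The induction starts from the empty word at $j=0$. ∎

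*Proof of Theorem 1.* **Elementary factors.** Call $x$, $y$ and $C_i=x^{z_i}yx^{-z_i}$ *elementary*. Every constant is a product of boundedly many copies of $x$ and $y$. Let $\kappa=xyx^{-1}y^{-1}\ne1$, so that $C_iy^{-1}=\kappa^{z_i}$. Since $G$ is finite and simple, every $g\in G$ is a bounded product of conjugates of $\kappa$. Replacing $\kappa$ by $\kappa^{z_i}$ in this product gives $g^{z_i}$. We can therefore write

$$x^{-1}\Phi x=\Phi_h\cdots\Phi_1$$

with $h\ge1$ elementary factors, where $h$ is linear in the length of $\Phi$.

**Choice of $I$.** Set $r=4h+3$. Let $e_{4l+2}=30\cdot2^i$ whenever $\Phi_l=C_i$, and let every other $e_j$ be $30K$. This defines $I$. Let $\varphi$ be the homomorphism from binary words to $G$ with $\varphi(0)=x$ and $\varphi(1)=y$. Every $e_j$ is divisible by $30$, so $\varphi(B_j)=\varphi(B_{j-2})$. Hence $\varphi(B_j)$ is $x$ for even $j$ and $y$ for odd $j$.

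**Choice of $\theta$.** Put $\theta=30+\sum_{l=1}^h\theta_l$, where

$$\theta_l=\begin{cases}q_{4l}&\text{if }\Phi_l=x,\\ q_{4l+1}&\text{if }\Phi_l=y,\\ q_{4l+1}+30q_{4l}&\text{if }\Phi_l=C_i.\end{cases}$$

Then $\theta\ge q_1>K$. Since $q_j\le(30K+1)^j$, all these numbers can be computed in polynomial time.

**Digits of $k\theta-1$.** Let $k=30z+1<K$. We write $k\theta_l=\sum_{j=4l}^{4l+3}d_jq_j$, where the digits not mentioned below are zero.

- If $\Phi_l=x$, take $d_{4l}=k$. These positions contribute $x^k=x$ to the image under $\varphi$.
- If $\Phi_l=y$, take $d_{4l+1}=k$. They contribute $y^k=y$.
- If $\Phi_l=C_i$, write $k=ue_{4l+2}+v$ with $u=\lfloor z/2^i\rfloor$ and $v=30(z\bmod2^i)+1<e_{4l+2}$. Since $e_{4l+2}q_{4l+1}=q_{4l+2}-q_{4l}$,
$$k\theta_l=u\,q_{4l+2}+v\,q_{4l+1}+(30k-u)\,q_{4l}.$$
Take these three coefficients as digits. They contribute $x^uy^vx^{30k-u}=x^{z_i}yx^{-z_i}$, because $x^2=1$, $u\equiv z_i\pmod2$ and $v\equiv1\pmod{30}$.

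Finally, set $d_0=30k-1$ and $d_1=d_2=d_3=0$. These positions contribute $x^{-1}$. All digits satisfy $0\le d_j<e_{j+1}$, and $\sum_jd_jq_j=k\theta-1$. For $\alpha\in I$ we have $b_0=0$, so Lemma 2 gives

$$\varphi(b_0b_1\cdots b_{k\theta-1})=x\cdot\big(x^{-1}\Phi(z)x\big)\cdot x^{-1}=\Phi(z).$$

**The clocks.** Suppose Eq. (3) holds, with $c_2/c_1=2p+\alpha$ for an integer $p\ge0$ and $\alpha\in I$. Clock 1 ticks $2p+b_j$ times in $(jc_2,(j+1)c_2]$, so $h_j=\varphi(b_j)$ in Eq. (2). Also $\lfloor kc_3/c_2\rfloor=k\theta$. Therefore $g_c(kc_3)=\Phi(z)$. ∎

## Appendix B  Proof of Theorem 2

We reduce from the emptiness problem for domino systems, which is undecidable [8]. An instance consists of a finite alphabet $\Gamma$ and relations $E_h,E_v\subseteq(\Gamma\cup\{\#\})^2$. A *solution* is a nonempty rectangular array over $\Gamma$ with the following property. When the array is framed by $\#$, every horizontally adjacent pair that contains an array cell lies in $E_h$, and every such vertical pair lies in $E_v$.

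**Arrays as words.** List the rows from top to bottom. Follow each row by the separator $\diamond$, except the last, which is followed by the separator $\dashv$. Fix an injective code from $\Gamma\cup\{\diamond,\dashv\}$ to $G^b$ for some $b\ge1$, and insert $30b-1$ blanks $\square$ before every symbol.

Call a word $\tau=\tau_1\cdots\tau_N$ of this form *well formed* if:

- its rows are nonempty and satisfy all horizontal constraints;
- its first and last rows satisfy the constraints with the top and bottom frame, respectively.

The rows may have different lengths, and the well-formed words make up a regular language. Let $W$ be the position of the first separator, and let

$$E=(E_v\cap\Gamma^2)\cup\{(\square,\square),(\diamond,\diamond),(\diamond,\dashv)\}.$$

A well-formed word encodes a solution if and only if

$$(\tau_k,\tau_{k+W})\in E\qquad\text{for all }1\le k\le N-W.\tag{6}$$

Indeed, Eq. (6) places the separators exactly at the multiples of $W$, and it then expresses the remaining vertical constraints.

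**The automaton.** Let $\Lambda$ be the least common multiple of $c_1$ and $c_2$. *Round* $r\ge0$ is the interval $(r\Lambda,(r+1)\Lambda]$. The automaton recognizes the end of a round by a letter that contains both 1 and 2, and it then resets its register. At relative time $t$ in any round, the register is thus $g_c(t)$.

Number the ticks of clock 3 from $1$ in round $0$, and from $0$ in every later round. In each round, a finite-state decoder reads the register at the ticks $k\equiv1\pmod{30}$. At each tick $k\ge1$ it outputs one symbol. This is the symbol coded by the last $b$ readings if $30b$ divides $k$, and $\square$ otherwise. An invalid code causes rejection. After outputting $\dashv$, the decoder rests until the next round. A tick at which a symbol is output is *marked* if clock 1 ticks at the same time.

The automaton performs the following checks.

1. In round 0, the decoder outputs a well-formed word $\tau_1\cdots\tau_N$ and finishes strictly before the round ends. After each of the ticks $1,\dots,N$, clock 1 ticks at least three times strictly before the next tick of clock 2 or 3.
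2. In each round $r\ge1$, the first tick of clock 3 comes no later than the first tick of clock 1. The first time these two coincide, in a round that we call $r_*$, the automaton stops. It requires $r_*\ge2$.
3. Round 0 has no marked tick.
4. In round 1, the tick that outputs the first separator is marked.
5. Tick 1 is marked in some round.
6. Whenever two consecutive rounds both have marked ticks, the symbols output at their first marked ticks form a pair in $E$.

It accepts if it stops with all checks passed. Each check needs only finite memory.

**Acceptance implies a solution.** Suppose that the automaton accepts $c\in\mathbb N^3$. Check 1 gives

$$c_3>2c_1,\qquad Nc_3+2c_1<\Lambda,\qquad\text{clock 2 does not tick in }(kc_3,kc_3+2c_1]\ \text{ for }1\le k\le N.\tag{7}$$

Let $\delta_r\in(0,c_3]$ be the relative time of tick 0 in round $r\ge1$, and let $\delta=\delta_1$. Then $\delta_r\equiv-r\Lambda\equiv r\delta\pmod{c_3}$. By Check 2, $\delta_r+\delta\le2c_1<c_3$ for $r\le r_*$. Induction gives $\delta_r=r\delta$ for $r\le r_*$, and hence $r_*\delta=c_1$.

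In every round $0\le r<r_*$, tick $k$ therefore occurs at relative time $kc_3+r\delta$. By Eq. (7), the register there is $g_c(kc_3)$ for $1\le k\le N$. So all these rounds decode the same word $\tau$. Tick $k$ is marked in round $r$ exactly when

$$kc_3+r\delta\equiv0\pmod{c_1}.\tag{8}$$

Check 5 and $\delta\mid c_1$ imply $\delta\mid c_3$. Thus every $k\in\{1,\dots,N\}$ is marked in exactly one round $r(k)\in\{0,\dots,r_*-1\}$, and $r(k)\ne0$ by Check 3. No round has two marked ticks $k<k'$, because $k'-k$ would then be marked in round 0.

Check 4 gives $Wc_3+\delta\equiv0\pmod{c_1}$. Hence $r(k+W)\equiv r(k)+1\pmod{r_*}$ for $k\le N-W$. Since $r(k+W)\ne0$, we have $r(k+W)=r(k)+1$. Check 6 now yields Eq. (6), so $\tau$ encodes a solution.

**A solution implies acceptance.** Let $\tau_1\cdots\tau_N$ encode a solution. Choose $n$ with $K=30\cdot2^n\ge N$. By Lemma 1, some program on $n$ bits has a tape that begins with the codes of the nonblank symbols of $\tau$. Let $\theta$ and $I$ be given by Theorem 1. We choose rational persistences in three steps.

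- Choose an integer $c_1>2N$ coprime to $W$, and a number $\beta\in I+\{0,2,4,\dots\}$ with $\beta>2K$.
- The open interval $\big(\theta\beta c_1,(\theta+\frac1{2K})\beta c_1\big)$ is longer than $c_1$. Choose an integer $c_3$ in it with $Wc_3\equiv-1\pmod{c_1}$. In particular, $c_1$ and $c_3$ are coprime.
- By Dirichlet's theorem on primes in arithmetic progressions, there are arbitrarily large primes $q$ with $qc_1\equiv-1\pmod{c_3}$. Put $p=\lceil q/\beta\rceil$ and $c_2=c_1q/p$.

As $q$ grows, $c_2/c_1$ tends to $\beta$. For large $q$, Eq. (3) therefore holds and $c_2>6c_1$. Also $p<q$, so $p$ and $q$ are coprime and $\Lambda=qc_1$, which exceeds $Nc_3$ for large $q$.

By Theorem 1, round 0 decodes $\tau$. For $k\le N$, we have $kc_3/c_2\in[k\theta,k\theta+\frac12]$. The next tick of clock 2 or 3 is thus at least $c_2/2>3c_1$ later, which gives Check 1. Since $\Lambda\equiv-1\pmod{c_3}$, we have $\delta_r=r$ for $r\le c_1$. So Check 2 holds with $r_*=c_1$, and all earlier rounds decode $\tau$ as above.

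Eq. (8) now reads $k\equiv rW\pmod{c_1}$. Checks 3–5 follow, because $W\le N<c_1$ and $W$ is invertible modulo $c_1$. Marked ticks $k,k'$ in consecutive rounds satisfy $k'\equiv k+W\pmod{c_1}$. Since $c_1>2N$, this forces $k'=k+W$, and Check 6 follows from Eq. (6).

Multiplying $c$ by $p$ gives an integer vector with the same tick pattern. ∎

## Appendix C  Proof of Theorem 3

**The MDP $\mathcal M^\star$.** The variables $a^1$ and $a^2$ are bits. The variable $a^3$ is a pair of bits, the second of which is the *bet bit*. Variable $k$ *flips* at time $t\ge1$ if its first bit differs from its value at time $t-1$. Let $J'_t$ be the set of variables that flip. Persistence forces $J'_t\subseteq J_t$.

Apart from $s_0$, a state stores:

- the previous action;
- the register and parity bit of Section 3.1, updated with flips in place of ticks;
- the number of flips of variable 3, modulo 30;
- an accumulator in $G$, initially $1$;
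- a stored bet in $\{0,1,\text{none}\}$.

At time 0 the reward is zero, and the bet bit of $a_0$ becomes the stored bet. At the flips of variable 3 numbered $1,31,61,\dots$, the MDP *reads* the updated register $g$ and acts as follows.

- If $g=y$, it stores the current bet bit and resets the accumulator to $1$.
- If $g=x$, it *settles*: a *fault* occurs if a bet is stored and differs from $\mathbb 1[\text{accumulator}\ne1]$. It then erases the bet and resets the accumulator.
- Otherwise, it multiplies the accumulator on the right by $g$.

A fault also occurs if variable 3 flips with bet bit $1$ at a step where $y$ is not read. The reward at time $t\ge1$ is $|J'_t|-\mathbb 1[\text{fault at }t]\in\{0,1,2,3\}$. Every trajectory therefore satisfies

$$D_\gamma(c)-\sum_{t\ge0}\gamma^tR(s_t,a_t)=\sum_{t\ge1}\gamma^t\Big(|J_t\setminus J'_t|+\mathbb 1[\text{fault at }t]\Big).\tag{9}$$

If the agent flips at every tick, the readings do not depend on its bets, and each bet is settled at most once. Some choice of bets thus avoids all faults, and $V_c^*(s_0)=D_\gamma(c)$. Let $a_{\rm yes}$ and $a_{\rm no}$ have bet bits $1$ and $0$, respectively, and all other bits $0$.

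**Hardness.** It is PSPACE-complete to decide the truth of

$$F=\exists v_1\forall v_2\cdots\exists v_{d-1}\forall v_d\ \psi(v),$$

where $\psi$ is a CNF formula [19]. Two levels of NAND gates compute an OR of ANDs. So $F$ is the value of the complete NAND tree of depth $d$ with leaves $\psi(v)$. Fix a 5-cycle $\sigma$. Every entry of $\mathrm{Seq}(F,\sigma)$ is a 5-cycle or the identity, so no entry is $x$ or $y$.

The entry at position $z$ has a circuit of depth $O(\log|F|)$ that can be built in polynomial time. To see this, note that the $d$ octal digits of $z$ select the nested blocks in Eq. (5). A fixed finite automaton reading these digits determines either a constant entry or the 5-cycle $\sigma'$ for which the entry is $(\sigma')^{\psi(v)}$. In the latter case, $v_j=0$ if the $j$-th digit is 1 or 3, and $v_j=1$ if it is 2 or 4. The automaton is evaluated in logarithmic depth by composing its transitions along a balanced tree, and $\psi$ also has logarithmic depth.

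By Lemma 1, we can compute a program on $3d+1$ bits whose tape is $\mathrm{Seq}(F,\sigma)$ followed by $(x,1,\dots,1)$. Apply Theorem 1, and take $c=(v,u,\theta u)$, where $u/v$ is the midpoint of $I$. This takes polynomial time.

If the agent flips at every tick, its initial bet is settled at time

$$T=(30\cdot8^d+1)c_3\le Kc_3\le\theta c_3\le L^2.$$

The accumulator is then $\sigma^F$ by Lemma 1. So $a_{\rm yes}$ is optimal if $F$ is true, and $a_{\rm no}$ is optimal if $F$ is false. After the other action, every trajectory either skips a tick by time $T$ or has a fault at time $T$. By Eq. (9), it loses at least $\gamma^T>0$. This proves (b). Since $\gamma_c^{\,T}\ge1-T/(2L^2)\ge1/2$, it also proves the hardness in (a).

**Polynomial space.** For any FA-MDP, run the recursion

$$Q_t(s,a)=R(s,a)+\gamma\sum_{s'}P(s'|s,a)\max_{a'}Q_{t+1}(s',a'),$$

where $a'$ must agree with $a$ outside $J_{t+1}$. Start from zero at a horizon $H$ with $\gamma^H\max|R|/(1-\gamma)\le\varepsilon/2$, and round each step to accuracy $\varepsilon(1-\gamma)/2$. The total error is at most $\varepsilon$. Only two tables and the counter $t\le H$ are stored, and all have polynomially many bits. ∎

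*Proof of Corollary 1.* Fix a language in PSPACE and an input length $n$. The standard reduction to quantified formulas gives a formula $F(\xi)$ of polynomial size and of the form above, with free variables $\xi\in\{0,1\}^n$, that is true exactly for the members of the language. Identify $\xi$ with an integer. Form a tape that contains, for each $\xi$ in increasing order, the four blocks

$$(y,1,\dots,1),\quad\mathrm{Seq}(F(\xi),\sigma),\quad(x,1,\dots,1),\quad\mathbf 1,$$

each of length $8^d$. As before, this tape is realized by a vector $c$ with $\log L$ polynomial in $n$, and all of it is read by time $L^2$.

By Eq. (9), a deterministic policy that loses less than $1/2$ has no skipped tick and no fault up to time $L^2$. Its bet bit at time $t_\xi=(120\cdot8^d\xi+1)c_3$ therefore equals $F(\xi)$.

For $\xi\ne0$, the policy's input at time $t_\xi$ is computable in polynomial time from $\xi$, $c$ and its first action:

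- The first bits of the previous action, the parity bit and the counter modulo 30 are determined by numbers of ticks in known intervals.
- The previous bet bit is $0$, the accumulator is $1$, and no bet is stored.
- The register is $yh_j^{-1}$ with $j=t_\xi/c_2-1$, because it becomes $y$ at time $t_\xi$.

Hardwire $c$, the first action and the answer for $\xi=0$. Composing this computation with the policy circuit gives a polynomial-size circuit for the language. ∎

## Appendix D  Proof of Theorem 4

Take an automaton produced by the reduction in Appendix B. Build an FA-MDP with three binary variables whose state stores the previous action and the automaton state. Let $J'_t\subseteq J_t$ be the set of variables that change at time $t\ge1$. The automaton reads $J'_t$ whenever it is nonempty.

The reward is $0$ at time $0$. At later times it is $|J'_t|$, plus a bonus of $1$ if the automaton accepts at that step. After accepting, the automaton waits for a later letter $\{1,2,3\}$ and then restarts. Call the interval from a start or restart to the next bonus an *attempt*. All three variables can change together only at multiples of $L$, so every attempt begins at such a time.

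Suppose that the automaton accepts $c$. The policy that changes each variable at each of its ticks recovers the price of every decision. It also earns bonuses at bounded intervals, because $w(c)$ restarts at every multiple of $L$. Both net values are therefore positive.

Suppose that the automaton does not accept $c$. Then every attempt that earns a bonus contains a skipped tick, no later than the bonus. Attempts are disjoint, so different bonuses are matched with different skipped ticks. Each skipped tick loses one unit relative to the price paid, and it is discounted no more than its bonus. Both net values are thus at most zero.

Hence $\mathrm{Net}(c)>0$ if and only if the automaton accepts $c$, and (a) follows from Theorem 2.

For a given $c$, acceptance is decidable, because $w(c)$ is periodic. An algorithm as in (b) would decide the problem of Theorem 2, since we could test its output. A bound as in (c) would decide it by finite search. ∎

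## Appendix E  Proof of Theorem 5

Fix $m\ge4C/\varepsilon$. Take a CNF formula of bounded width with $n$ variables and $\nu$ clauses. By padding, assume that $m$ divides $n$ and that $\nu$ is a power of two.

Split the variables into $m$ equal groups, and put $Z=2^{n/m+1}$. For large $n$, choose distinct odd primes $c_1,\dots,c_m\in(Z/2,Z)$. A residue in $\{0,\dots,c_k-1\}$ encodes an assignment to group $k$ through its last $n/m$ bits, and every assignment is encoded by some residue.

Divide time into rounds of length $T=\nu Z$, and divide each round into $\nu$ slots of length $Z$, one for each clause. A slot is *passed* if some action variable $k$ changes during it, at an offset $u$ from the start of the round for which $-u\bmod c_k$ encodes an assignment that satisfies the slot's clause. If all slots of a round are passed, the MDP enters an absorbing state with reward $1$. All other rewards are $0$. The state stores the offset, the previous action and two flags, so $|\mathcal S|=O(2^m\nu Z)$.

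In round $r$, variable $k$ can change at offset $u$ only if $-u\equiv rT\pmod{c_k}$. Every slot contains such an offset. So round $r$ can be passed only if $(rT\bmod c_k)_{k\le m}$ encodes a satisfying assignment, and for $r\ge1$ this condition is also sufficient. Since $T$ is a power of two, the Chinese remainder theorem shows that every residue vector occurs for some $1\le r\le L$.

Set $\gamma=1-1/(2(L+1)T)$. If the formula is unsatisfiable, then $V_c^*(s_0)=0$. Otherwise,

$$(1-\gamma)V_c^*(s_0)\ge\gamma^{(L+1)T}\ge\tfrac12.$$

We have $L\le2^{n+m}$. The instance has length $\ell\le2^{2n/m}\,\mathrm{poly}(n)$ and can be built within the same bound. An algorithm running in time $O(L^{1-\varepsilon}\ell^C)$ would therefore decide satisfiability in time

$$2^{(1-\varepsilon+2C/m)n}\,\mathrm{poly}(n)\le2^{(1-\varepsilon/2)n}\,\mathrm{poly}(n)$$

for every clause width, which contradicts SETH. ∎
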